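# Almost Every Gain Admits Network-Independent Event-Triggered Consensus of Nonresonant Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus of single-input linear oscillators under a static gain with zero-order hold, with no synchronous clock and no global information. First, periodic sampling fails for every gain and every period: arbitrarily small clock offsets prevent consensus on some directed ring. Secondly, for rationally independent nonzero frequencies, we determine exactly the gains for which event triggering succeeds. Outside an explicit set of measure zero, every gain admits a local randomized mechanism, with any prescribed minimum inter-event time, that gives almost sure exponential consensus on every strongly connected digraph. For a gain in the exceptional set, there are initial states of two agents from which no choice of event times gives consensus. For arbitrary distinct nonzero frequencies, we construct one successful gain. For the harmonic oscillator, we also give a gain with an explicit deterministic mechanism.

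**Index Terms.** Event-triggered control, multi-agent systems, consensus, directed graphs, sampled-data control, fundamental limitations.

## I. Introduction

Khan, Chen and Yan [1] reduce output synchronization of nonlinear agents to a regulation problem and a consensus problem. The latter concerns single-input linear reference models with simple imaginary eigenvalues. Each agent samples its relative state, multiplies it by a static gain, and holds the result.

They observe that known designs pay a cost for combining asymptotic consensus with a positive minimum inter-event time. The cost is a synchronous clock, a time-dependent threshold, or global information. They choose the last, and extend the fixed-timer method of [2] to directed graphs. Both their gain and their timer are computed from the Laplacian.

We ask how far this result can be improved *without changing the form of the controller*. There are two problems.

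*Problem 1 - Network-Independent Periodic Sampling*

Harmonic oscillators with continuous velocity coupling synchronize on every strongly connected digraph [3]. Neutrally stable discrete-time agents also admit a network-independent gain [4], so periodic sampling with a synchronous clock needs no global information. For asynchronous sampling, sufficient conditions such as those of [5] depend on the graph.

Two kinds of negative results are known. Second-order consensus can lose stability on large directed rings, even with continuous coupling [6]. Harmonic agreement is fragile under transmission delays [7].

We prove an obstruction that involves no transmission delay and is caused by asynchronous sampling itself. It holds for every reference model allowed in [1] except the single integrator, for every gain, and for every period.

*Problem 2 - Network-Independent Event Triggering*

The usual way to remove global information is to adapt the gains [8], [9], [10]. Directed graphs are treated in [9], and a uniform minimum inter-event time is obtained in [10]. The cost is a dynamic controller. Designable inter-event times with static gains are known for single integrators, on balanced digraphs [11] or with a common clock [12]. The recent observer [13] has a positive minimum inter-event time, but uses an undirected graph and a graph-dependent gain. Sampled position data can synchronize harmonic oscillators, with a period determined by the graph [14].

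These works design the gain together with the sampling rule. We fix an arbitrary gain and ask whether *any* triggering mechanism can make it work. For rationally independent nonzero frequencies, the answer is all or nothing. If an omniscient scheduler can always synchronize two agents, then one local randomized mechanism synchronizes every strongly connected network, with any prescribed minimum inter-event time. This is the case for almost every gain, including gains that destabilize every network under continuous coupling. We know of no earlier characterization of this kind.

The proofs use several established ideas: long waves on rings [6], Bony's normal-vector argument for invariant sets [15], Poisson-clock averaging [16], listening before transmitting as in random-access protocols, and shrinking convex hulls [17].

Section II states the two problems, and Sections III and IV solve them. Section V gives a deterministic mechanism for the reference model simulated in [1]. Section VI concludes.

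## II. Problem Formulation

Consider $N\ge2$ agents on a strongly connected digraph with weights $a_{ij}\geq0$ and $a_{ii}=0$. We normalize $\sum_j a_{ij}=1$, which amounts to taking the scalar gain $g_i$ of [1] to be the inverse in-degree. For any family $(x_i)$, write $\bar x_i=\sum_j a_{ij}x_j$. The closed loop is

$$
\dot v_i=Av_i+B\mu_i,\qquad p_i=\bar v_i-v_i,\qquad
\mu_i(t)=Kp_i(t_{ik}),\quad t\in[t_{ik},t_{i,k+1}), \tag{1}
$$

with $v_i\in\mathbb R^q$ and $\mu_i\in\mathbb R$. We set $\mu_i=0$ before the first event of agent $i$. Unlike [1], we do not force a common event at $t=0$, although Section V allows one. The imaginary unit is $\imath$, and $\Gamma(t)=\int_0^te^{As}B\,ds$.

**Assumption 1.** The eigenvalues of $A\neq0$ are simple and lie on the imaginary axis, and $(A,B)$ is controllable.

For such a spectrum, controllability is equivalent to the stabilizability assumed in [1].

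*Exponential consensus* means that, for some $x_\infty$, all $v_i(t)-e^{At}x_\infty$ and all $\mu_i(t)$ tend to zero exponentially. Our negative results exclude even the weaker property $p=\mathrm{col}(p_i)\to0$.

As in [1], each agent broadcasts its sample at its events, without delay. Agent $i$ therefore knows $\bar\mu_i$, and can propagate a measurement of $p_i$ by

$$
\dot p_i=Ap_i+B(\bar\mu_i-\mu_i). \tag{2}
$$

A mechanism is *local* if it uses only $p_i$, the agent's own events, the received broadcasts, local timers and private randomness.

Given $b>0$, a local mechanism is *$b$-universal* for $K$ if:

- it is the same for all agents and depends only on $(A,B,K,b)$;
- it guarantees $t_{i,k+1}-t_{ik}\ge b$;
- it gives exponential consensus almost surely, on every strongly connected digraph and from every initial state.

The convergence rate may depend on the graph.

**Problem 1.** Decide whether some gain $K$ and period $h$ give consensus on all strongly connected digraphs when $t_{ik}=s_i+kh$ and the offsets $s_i$ are arbitrary.

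**Problem 2.** Determine the gains that have a $b$-universal mechanism.

## III. Problem 1 - Network-Independent Periodic Sampling

The answer is negative already on directed rings, where $p_i=v_{i-1}-v_i$ with indices modulo $N$.

**Theorem III.1.** Under Assumption 1, let $K$, $h>0$ and $\varepsilon>0$ be arbitrary. There are offsets $s_i\in[0,\varepsilon]$, with $s_{i+3}=s_i$, such that the following holds for all large $n$. On the directed ring of $N=3n$ agents with $t_{ik}=s_i+kh$, some initial state gives $p\not\to0$. If $(K,e^{Ah})$ is observable, then $p$ is unbounded for almost every initial state.

*Proof.* Suppose $(K,e^{Ah})$ is unobservable. Take all offsets zero, let $v_1(0)$ be a nonzero unobservable vector, and let the other states be zero. Every sample vanishes, so $p\not\to0$.

Now suppose the pair is observable. Since $e^{Ah}$ is diagonalizable and $K$ has one row, the eigenvalues of $e^{Ah}$ are distinct. Let $\omega>0$ be the largest frequency of $A$. Then $e^{\imath\omega h}\ne e^{-\imath\omega h}$, so $e^{\imath\omega h}\neq1$. We may assume $\varepsilon<\min\{h,\pi/\omega\}$.

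*Step 1: the characteristic equation.* For $t\in[0,h]$, define

$$
\Theta(\lambda,t)=e^{-\lambda t}K\left[e^{At}(e^{\lambda h}I-e^{Ah})^{-1}\Gamma(h)+\Gamma(t)\right].
$$

The bracket at $t=h$ is $e^{\lambda h}$ times the bracket at $t=0$. Hence $\Theta$ extends to a continuous $h$-periodic function of $t$.

The held input $\mu_i=u_ie^{\lambda t_{ik}}$, $k\in\mathbb Z$, has a response with $v_i(t+h)=e^{\lambda h}v_i(t)$ and

$$
Kv_i(t)=u_ie^{\lambda t}\Theta(\lambda,t-s_i).
$$

These responses solve (1) if

$$
(1+\Theta(\lambda,0))u_i=\Theta(\lambda,s_i-s_{i-1})u_{i-1}.
$$

Put $\lambda=\imath\omega+z$. A nonzero solution exists whenever $H(z)^n=1$, where

$$
H(z)=\prod_{i=1}^3\frac{\Theta(\lambda,s_i-s_{i-1})}{1+\Theta(\lambda,0)}.
$$

Near $z=0$,

$$
(e^{\lambda h}I-e^{Ah})^{-1}\Gamma(h)=x_{-1}/z+x_0+O(z),
$$

where $Ax_{-1}=\imath\omega x_{-1}$. Controllability and $e^{\imath\omega h}\ne1$ give $x_{-1}\ne0$. Observability then gives $r:=Kx_{-1}\ne0$. Thus $\Theta=r/z+R(t)+O(z)$, where $R$ is continuous and $h$-periodic. On $[0,h]$,

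$$
R(t)=-rt+e^{-\imath\omega t}K[e^{At}x_0+\Gamma(t)]=r_0-rt+\Xi(t). \tag{3}
$$

Here $r_0$ is a constant. Because $\omega$ is the largest frequency, $\Xi$ is an exponential polynomial with strictly negative frequencies. Consequently,

$$
H(z)=1+\tau z+O(z^2),\qquad
\tau=\sum_{i=1}^3\frac{R(s_i-s_{i-1})-R(0)-1}{r}.
$$

*Step 2: some distinct offsets make $\tau$ nonreal.* Suppose not, and put

$$
\chi(s)=\operatorname{Im}\frac{R(s)-R(0)-1}{r}.
$$

By continuity, $\chi(s)+\chi(s')+\chi(-s-s')=0$ for all small $s,s'$. So $\chi$ is additive near zero, and hence linear there. By (3), the function $\Xi/r-(\Xi/r)^*$ is then affine on an interval, where $*$ denotes complex conjugation.

Exponential polynomials with negative, positive and zero frequencies are linearly independent. Therefore $\Xi=0$. This gives $R(h)-R(0)=-rh\ne0$, contrary to periodicity.

Fix distinct offsets with $\tau\notin\mathbb R$. For large $n$, the equations $H(z)=e^{\pm2\pi\imath/n}$ have roots

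$$
z=\pm\frac{2\pi\imath}{n\tau}+O(n^{-2}).
$$

One of them has positive real part. Hence the period map $(v(0),\mu(0^-))\mapsto(v(h),\mu(h^-))$ has an eigenvalue of modulus greater than one.

*Step 3: this mode is excited when $\mu(0^-)=0$.* Let $(\xi,\eta)$ be a corresponding left eigenvector. When $\mu(0^-)=0$, ordering the agents by offset shows that $\mu(h^-)$ is a unit triangular transform of $(Ke^{As_i}p_i(0))_i$.

The map from $v(0)$ to the latter vector is onto. Indeed, an identity

$$
\sum_i\gamma_iKe^{As_i}(v_{i-1}-v_i)\equiv0
$$

makes $\gamma_iKe^{As_i}$ independent of $i$. Consecutive rows $Ke^{As_i}$ are not parallel, as one sees on the eigenvectors for $\pm\imath\omega$, since $0<\omega|s_i-s_{i-1}|<\pi$. So all $\gamma_i$ vanish.

If $\xi=0$, then $\eta\mu(h^-)=0$ for all $v(0)$, which forces $\eta=0$. Thus $\xi\ne0$, and the solution grows exponentially whenever $\xi v(0)\ne0$. If $p$ were bounded, $\mu$ would be bounded and $v$ would grow at most linearly. Hence $p$ is unbounded. ∎

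**Remark III.1.** All agents on these rings have the same local data, whatever $N$ is. Selecting the gain and period as functions of local data therefore does not avoid the obstruction.

## IV. Problem 2 - Network-Independent Event Triggering

In this section $A$ is nonsingular, with eigenvalues $\pm\imath\omega_1,\dots,\pm\imath\omega_m$ and $\omega_l>0$. By Assumption 1, we can identify $\mathbb R^q$ with $\mathbb C^m$ so that

$$
A=\operatorname{diag}(\imath\omega_l),\qquad A^{-1}B=\mathbf 1,\qquad
Kv=\langle\mathbf 1,\Phi v\rangle,\qquad \Phi=\operatorname{diag}(\phi_l).
$$

Here $\langle x,y\rangle=\operatorname{Re}\sum_lx_l^*y_l$. In coordinate-free terms,

$$
\phi_l=\frac{2}{\imath\omega_l}\operatorname*{Res}_{s=\imath\omega_l}K(sI-A)^{-1}B.
$$

Call $K$ *admissible* if all $\phi_l$ are nonzero and either

- at least one $\phi_l$ is nonreal, or
- all $\phi_l$ are positive.

The inadmissible gains lie in a finite union of proper subspaces.

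**Assumption 2.** The matrix $A$ is nonsingular, and $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$.

Independence is automatic for one frequency and holds for almost every frequency vector.

We first study one agent whose neighbors apply no input. By (2), its dynamics are

$$
\dot p=Ap-B\mu,\qquad \mu(t)=Kp(t_k). \tag{4}
$$

The aim is to halve $e^{-At}p$ exactly and return $\mu$ to zero, using only the event times. Define

$$
c=e^{-At}(p-\mathbf 1\mu),\qquad \beta(t)=e^{-At}\mathbf 1,\qquad
f_c(t)=\langle\beta(t),\Phi c\rangle,\qquad \kappa=K\mathbf 1.
$$

The state $x=(c,\mu)\in\mathbb R^{q+1}$ is constant between events. An event at time $t$ sets $\mu$ to $f_c(t)+\kappa\mu$. It therefore applies the linear map

$$
\Pi_tx=x+\ell_t(x)d_t,\qquad
\ell_t(c,\mu)=f_c(t)+(\kappa-1)\mu,\qquad d_t=(-\beta(t),1). \tag{5}
$$

Since $\langle\beta(t),\Phi\beta(t)\rangle=\kappa$, we have $\ell_t(d_t)=-1$ and $\Pi_td_t=0$. Let $Z(c)$ be the set of simple real zeros of $f_c$.

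Four lemmas precede the main theorem. In the first three, Assumptions 1–2 hold and $K$ is admissible.

**Lemma IV.1.** For $c\ne0$, the vectors $d_t$, $t\in Z(c)$, span the hyperplane $(\Phi c,0)^\perp$.

*Proof.* They lie in this hyperplane because $f_c(t)=0$.

Write $(\Phi c)_l=r_le^{\imath\psi_l}$, where $r_l\geq0$ and $r\neq0$. Put $\vartheta_l(t)=-\psi_l-\omega_lt$. Then $f_c(t)=F(\vartheta(t))$, where $F(\vartheta)=\sum_lr_l\cos\vartheta_l$. By Kronecker's theorem, every orbit of this linear flow is dense in the torus.

Let $\Sigma$ be the smooth hypersurface on which $F=0$ and all $\sin\vartheta_l\ne0$. If the flow were tangent to an open piece of $\Sigma$, then $F$ would vanish on an arc of an orbit. Analyticity and density would give $F\equiv0$. Thus transversal points are dense in $\Sigma$. Each is a limit of points $\vartheta(t)$ with $t\in Z(c)$, because the orbit enters every flow box around it.

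Let $(n,\gamma)$ be orthogonal to all $d_t$, $t\in Z(c)$, and write $n_l=(\xi_l+\imath\eta_l)e^{\imath\psi_l}$. By continuity,

$$
\sum_l(\xi_l\cos\vartheta_l+\eta_l\sin\vartheta_l)=\gamma\quad\text{on }\Sigma.
$$

Each reflection $\vartheta_l\mapsto-\vartheta_l$ preserves $\Sigma$, so $\eta=0$. The vector of cosines ranges over $r^\perp\cap(-1,1)^m$. Hence $\gamma=0$ and $\xi\in\mathbb Rr$, that is, $n\in\mathbb R\Phi c$. ∎

In the next lemma, the times in a product of maps (5) need not be in increasing order.

**Lemma IV.2.** Fix $c_0\ne0$. Let $\mathcal R$ be the closure of the set of all $c$ such that some finite product of maps (5) takes $(c_0,0)$ to $(c,0)$. Then $\mathcal R$ contains a neighborhood of $c_0/2$.

*Proof.* *Step 1: small pulses.* Let $c\in\mathcal R\setminus\{0\}$ and $s_0,t_0\in Z(c)$, possibly equal. The last component of $\Pi_t\Pi_s(c',0)$ is

$$
f_{c'}(t)+f_{c'}(s)\langle\beta(t),\Phi(\beta(t)-\beta(s))\rangle. \tag{6}
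$$

At $(c',s,t)=(c,s_0,t_0)$, it vanishes and has $t$-derivative $f_c'(t_0)\ne0$. Hence it vanishes along a smooth function $t(c',s)$ near $t_0$. For this choice, the first component is $c'+f_{c'}(s)(\beta(t)-\beta(s))$.

Let reachable points $c'$ tend to $c$. For $s=s_0+\epsilon$ with $|\epsilon|$ small, and $t=t(c,s)$, we obtain

$$
c+\Delta\in\mathcal R,\qquad \Delta=f_c(s)(\beta(t)-\beta(s)). \tag{7}
$$

*Step 2: normals to $\mathcal R$.* Suppose $c\neq0$ is a nearest point of $\mathcal R$ to $c+n$. Then (7) gives

$$
2\langle n,\Delta\rangle\le|\Delta|^2. \tag{8}
$$

We have $\Delta=\epsilon f_c'(s_0)(\beta(t_0)-\beta(s_0))+O(\epsilon^2)$. Using both signs of $\epsilon$ shows that $\langle n,\beta(\cdot)\rangle$ is constant on $Z(c)$. By Lemma IV.1, $n=\lambda\Phi c$ for some real $\lambda$.

Now take $s_0=t_0$. Then $t-s=O(\epsilon)$ and $\Delta=O(\epsilon^2)$. The vanishing of (6) gives $f_c(t)=O(\epsilon^2)$. Therefore

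$$
\langle\Delta,\Phi c\rangle=f_c(s)(f_c(t)-f_c(s))=-\epsilon^2f_c'(s_0)^2+O(\epsilon^3).
$$

By (8), $\lambda\ge0$.

*Step 3: invariance.* Call a $C^1$ curve $\gamma:[0,1]\to\mathbb C^m$ *descending* if $\langle\dot\gamma,\Phi\gamma\rangle<0$ throughout. We claim that a descending curve starting in $\mathcal R$ stays there.

Choose $\delta>0$ such that $\langle\dot\gamma(\theta),\Phi c\rangle<0$ whenever $|c-\gamma(\theta)|<\delta$. Suppose the distance from $\gamma(\theta)$ to $\mathcal R$ lies in $(0,\delta)$. A nearest point $c$ is then nonzero, and Step 2 gives $\gamma(\theta)-c=\lambda\Phi c$ with $\lambda>0$. The upper right derivative of the squared distance is at most $2\lambda\langle\dot\gamma,\Phi c\rangle<0$. The distance therefore cannot leave zero.

*Step 4: descending curves.* If all $\phi_l>0$, the segment from $c_0$ to any point near $c_0/2$ is descending. This proves the lemma in that case.

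Otherwise, say $\operatorname{Im}\phi_1\ne0$. A short descending segment from $c_0$ reaches a point with nonzero first coordinate. Any two points with nonzero first coordinate are joined by a smooth curve along which $\gamma_1\ne0$.

Multiply $\gamma_1(\theta)$ by $e^{2\pi\imath k\theta}$, with $k\in\mathbb Z$. This preserves the endpoints and adds $2\pi k\operatorname{Im}(\phi_1)|\gamma_1|^2$ to $\langle\dot\gamma,\Phi\gamma\rangle$. A suitable $k$ makes the curve descending. Since $\mathcal R$ is closed, $\mathcal R=\mathbb C^m$. ∎

Call $K$ *$b$-contracting* if there are $\alpha\in[0,1)$, $T>0$, and a Borel rule with the following property. To each $p(0)$, the rule assigns finitely many event times in $[0,T]$, at least $b$ apart, such that (4) with $\mu(0^-)=0$ gives

$$
p(T)=\alpha e^{AT}p(0),\qquad \mu(T)=0. \tag{9}
$$

We call these events a *burst*. The number $T$ may always be enlarged.

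**Lemma IV.3.** The gain $K$ is $b$-contracting, with $\alpha=1/2$, for every $b>0$.

*Proof.* Fix $c_0\ne0$, and put $c=c_0/2$ and $x=(c,0)$.

*Step 1: exact arrival.* By Lemma IV.1, choose $t_1,\dots,t_q\in Z(c)$ such that the $d_{t_k}$ form a basis of $\mathcal H=(\Phi c,0)^\perp$. Choose any $t_0\in Z(c)$, and put $x_\epsilon=x+\epsilon d_{t_0}$ for small $\epsilon\ne0$.

Since $t_0$ is a simple zero, there is $s$ near $t_0$ with $\ell_s(x_\epsilon)=0$. The point $x'=x_\epsilon-\epsilon d_s$ has last component zero and is close to $x$. By Lemma IV.2, $x'\in\mathcal R\times\{0\}$.

We have $\Pi_sx'=x_\epsilon$, $\Pi_{t_0}x_\epsilon=x$, and $\Pi_{t_k}x=x$. Thus

$$
\Pi_{t_q}\cdots\Pi_{t_1}\Pi_{t_0}\Pi_sx'=x. \tag{10}
$$

Differentiate the left side, keeping $x'$ and $s$ fixed. For $k\ge1$, the derivative in $t_k$ is $f_c'(t_k)d_{t_k}$ plus a combination of $d_{t_{k+1}},\dots,d_{t_q}$. These derivatives span $\mathcal H$. The derivative in $t_0$ equals $-\epsilon\dot d_{t_0}$ modulo $\mathcal H$, and its inner product with $(\Phi c,0)$ is $\epsilon f_c'(t_0)\ne0$. So the derivative in the times is onto $\mathbb R^{q+1}$.

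By the implicit function theorem, (10) remains solvable when $x'$ is replaced by a nearby point that is exactly reachable from $(c_0,0)$. Concatenating the two products gives times $\sigma_1,\dots,\sigma_n$ with

$$
\Pi_{\sigma_n}\cdots\Pi_{\sigma_1}(c_0,0)=(c_0/2,0), \tag{11}
$$

and the derivative in $\sigma$ is still onto.

*Step 2: ordering and separating the times.* The map $\Pi_{\sigma+L}$ depends on $L$ only through $e^{-AL}$, and does so smoothly. There are arbitrarily large $L$ for which $e^{-AL}$ is arbitrarily close to $I$. Choose such numbers $L_1,\dots,L_n$ so that the times $\sigma_k+L_k$ exceed $1$ and increase with gaps above $b+2$.

Apply the implicit function theorem to (11), with $c_0$ and the matrices $e^{-AL_k}$ as parameters. Corrections of size less than $1$ to the times restore equality. They depend continuously on $c_0$ in a neighborhood of the original point.

Finitely many such neighborhoods cover the unit sphere. Linearity then gives a Borel rule, and one bound $T$, for all $c_0\ne0$. For $c_0=0$, use no events. ∎

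**Lemma IV.4.** Let Assumption 1 hold with $A$ nonsingular. Every $b$-contracting gain has a $b$-universal mechanism.

*Proof.* Enlarge $T$ so that $T\ge b$ and $T\ge\sum_l2\pi/\omega_l$. While all inputs vanish, $Kp_i$ has a zero in every closed interval of length $T$. Indeed, successive moving averages of lengths $2\pi/\omega_l$ annihilate it.

Give each agent an independent Poisson clock of rate $1/T$. All agents start *idle*, and an agent ignores its clock unless it is idle. When the clock of an idle agent $i$ rings, it does the following.

1. It waits for the first time $s$ with $Kp_i(s)=0$, and triggers an event. This *announcement* leaves $\mu_i=0$.
2. If no in-neighbor had an event in $[s-T,s+T]$, it performs the burst for $p_i(s+2T)$ during $[s+2T,s+3T]$.
3. In either case, it becomes idle at $s+4T$.

This mechanism is local, and the events of each agent are at least $b$ apart.

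*Step 1: a burst is an exact averaging step.* The burst intervals of an agent and an in-neighbor could meet only if their announcements were at most $T$ apart. Rule 2 excludes this. Thus (4) holds throughout every burst.

Let $x_i=e^{-At}v_i$ outside the bursts of agent $i$, and keep $x_i$ frozen during them. By (9), $x_i$ changes only at the end of a burst, where

$$
x_i^+=\alpha x_i+(1-\alpha)\bar x_i. \tag{12}
$$

The convex hulls of $\{x_1,\dots,x_N\}$ are therefore nested. Let $D(t)$ be their diameter. A burst has bounded duration and boundedly many events. So, for a constant $C$,

$$
|e^{-At}v_i(t)-x_i(t)|+|\mu_i(t)|\le CD(t). \tag{13}
$$

*Step 2: contraction.* Number the agents so that each $i\ge2$ has an in-neighbor with a smaller number. Divide time into blocks of length $5NT+6(N-1)T$. Call a block *good* if:

- no clock rings during its first $5NT$ time units;
- in the subsequent slots of length $6T$, numbered $i=2,\dots,N$, only clock $i$ rings, once, in the interior of the first $T$ time units.

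Blocks are good independently, with the same positive probability.

While some agent is not idle, some agent returns to idle within time $5T$. Indeed, either an agent has already announced, or all inputs vanish and an announcement occurs within time $T$. Hence all agents are idle after the silent part of a good block.

In slot $i$, agent $i$ then announces within time $2T$. It passes the test in rule 2, since an agent's last event precedes its return to idle by at least $T$. It is idle again by the end of the slot.

The slots therefore apply (12) to agents $2,\dots,N$ in order. Let $a_{\min}$ be the smallest positive weight. Every resulting $x_i$ is a convex combination of the earlier values, with weight at least

$$
\delta=((1-\alpha)a_{\min})^{N-1}
$$

on $x_1$. So a good block multiplies $D$ by at most $1-\delta$.

By the strong law of large numbers, $D\to0$ exponentially almost surely. The nested hulls shrink to a point $x_\infty$, and (13) completes the proof. ∎

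**Theorem IV.1.** Under Assumptions 1–2, the following are equivalent.

(a) The gain $K$ is admissible.

(b) For every $b>0$, the gain $K$ has a $b$-universal mechanism.

(c) For $N=2$ and every initial state, some choice of event times without finite accumulation points gives $p\to0$.

*Proof.* Lemmas IV.3 and IV.4 show that (a) implies (b). Clearly (b) implies (c). It remains to show that (c) fails for an inadmissible gain.

Write $p=v_2-v_1$, $y=Kp$, $\nu_1=\mu_1$ and $\nu_2=-\mu_2$. Both $\nu_i$ are held samples of $y$, initially zero, and

$$
\dot p=Ap-B(\nu_1+\nu_2).
$$

If some $\phi_l=0$, take $p(0)$ to be the $l$-th coordinate vector. Every sample vanishes, so $|p|$ is constant.

Otherwise, $\Phi$ is real and some $\phi_l<0$. Take the same $p(0)$. Since $\Phi$ is self-adjoint and $\Phi A$ is skew-adjoint,

$$
\dot y=-\langle B,\Phi p\rangle,\qquad
\frac{d}{dt}\langle p,\Phi p\rangle=2(\nu_1+\nu_2)\dot y.
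$$

It follows that

$$
Q=\langle p,\Phi p\rangle-2y^2+(y-\nu_1)^2+(y-\nu_2)^2
$$

is constant between events. An event resets one of the last two squares to zero, so $Q$ never increases. Its initial value is $\phi_l$. Hence $\langle p,\Phi p\rangle-2y^2\le\phi_l<0$ at all times, and $p$ stays away from zero. ∎

If the gain may be chosen, rational independence is unnecessary.

**Corollary IV.1.** Let Assumption 1 hold with $A$ nonsingular. For every $b>0$, some gain has a $b$-universal mechanism.

*Proof.* Choose $h\ge b$ such that $e^{Ah}$ has distinct eigenvalues. None equals $1$, so $(e^{Ah},\Gamma(h))$ is controllable. Choose $K$ to make $e^{Ah}-\Gamma(h)K$ nilpotent. Events at $0,h,\dots,qh$ give (9) with $\alpha=0$. Apply Lemma IV.4. ∎

## V. An Example with a Deterministic Mechanism

The reference model simulated in [1] is

$$
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
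$$

In complex notation, $\dot v_i=\imath(v_i+\mu_i)$. For $K=[K_1,K_2]$, we have $\phi_1=K_1-\imath K_2$. By Theorem IV.1, the only gains that fail are those with $K_2=0$ and $K_1\le0$.

In particular, the gain $[-1.12,\,5]$ of [1] works on all strongly connected digraphs with any minimum inter-event time. So does its negative, which destabilizes each of these networks under continuous coupling.

We now remove the randomization for the gain

$$
K=[1/24,\ 0].
$$

Continuous coupling with this gain synchronizes no network, because $A-\lambda BK$ has trace zero for every $\lambda$.

Put $y_i=Kp_i=\operatorname{Re}(p_i)/24$ and $z_i=p_i+\bar\mu_i-\mu_i$, using left limits of the inputs. The first event times $t_{i0}$ are arbitrary and may all be zero. After $t_{ik}$, agent $i$ triggers at the first time $t$ at which one of the following holds.

**(A)** The elapsed time $t-t_{ik}$ is at least $b$, the number $z_i$ is real and nonzero, and

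$$
\mu_iz_i\le0\le y_iz_i,\qquad |\mu_i|+4|y_i|\le\tfrac23|z_i|.
$$

**(B)** The elapsed time $t-t_{ik}$ is an odd multiple of $\pi$, is at least $b+3\pi$, and $|y_i|\le|\mu_i|/4$.

Between events of the network, $\dot z_i=\imath z_i$. The candidate times are therefore isolated, and the rule is well defined.

**Theorem V.1.** For these $A,B,K$ and every $b>0$, the deterministic mechanism (A)–(B) is $b$-universal.

*Proof.* The bound on inter-event times is built into the rule. Fix a graph, and consider times after all first events.

*Step 1: nested hulls.* For $t\in[t_{ik},t_{i,k+1})$, define

$$
c_i=e^{-\imath t}(v_i+\mu_i),\qquad \zeta_i=e^{-\imath t_{ik}}\mu_i,\qquad S_i=c_i+[-1,3]\zeta_i.
$$

These are constant between the events of agent $i$, and $z_i=e^{\imath t}(\bar c_i-c_i)$. An event at time $t$ replaces the segment $S_i$ by

$$
S_i^+=c_i+e^{-\imath t}(-\mu_i+[0,4]y_i).
$$

Conditions (A) and (B) give, respectively,

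$$
S_i^+\subset c_i+[0,\tfrac23](\bar c_i-c_i),\qquad\qquad S_i^+\subset c_i+[0,2]\zeta_i. \tag{14}
$$

Thus the convex hulls of $\bigcup_iS_i$ are nested, also when events are simultaneous. Let $D(t)$ be their diameter. Since $|\mu_i|\le D/4$, it suffices to find $T$ such that $D(t+T)\le D(t)/2$ along all solutions.

Suppose there is no such $T$. The rule is invariant under positive scaling and under adding $e^{\imath t}x$ to all states. Hence there are arbitrarily long pieces of solutions on which all $S_i$ lie in the closed unit disc and $D\ge1/2$.

On these pieces, record $(c_i,\zeta_i)_i$ at each event time and each integer time. Let $\mathcal X$ be the set of infinite sequences whose initial blocks are all limits of blocks of consecutive records. This set is nonempty, compact and shift-invariant. At each step of a sequence in $\mathcal X$, each agent is unchanged or satisfies one of the closed relations (14).

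By Birkhoff's recurrence theorem, $\mathcal X$ contains a sequence that is a limit of arbitrarily large shifts of itself.

*Step 2: this recurrent sequence is constant.* Let $I$ be the set of agents that are constant along it. Suppose some agent is not in $I$.

If $I\neq\emptyset$, strong connectivity gives a solution $w$ of

$$
w_i=c_i\quad(i\in I),\qquad w_i=\bar w_i\quad(i\notin I).
$$

If $I=\emptyset$, take $w=0$. Put $V_i=\max_{x\in S_i}|x-w_i|$ and $V=\max_{i\notin I}V_i$.

For $i\notin I$, we have $|\bar c_i-w_i|\le V$. The relations (14) give $V_i^+\le\frac13V_i+\frac23V$. So $V$ is nonincreasing, and by recurrence it is constant. An agent with $V_i<V$ never returns to the value $V$. Hence some $i\notin I$ has $V_i\equiv V$.

Suppose this agent has $\zeta_i\neq0$ at some step. By strict convexity, $c_i+[0,2]\zeta_i$ lies in the open disc of radius $V$ about $w_i$. Either relation in (14) would then give $V_i^+<V$, so the agent never changes again. If instead $\zeta_i\equiv0$, strict convexity in (14) forces $c_i^+=c_i$ at every step.

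In both cases the agent is eventually constant. By recurrence it is constant, contrary to $i\notin I$.

*Step 3: a constant sequence is impossible.* The number of records per unit time is bounded. Step 2 therefore gives pieces of length $2b+10\pi$ on which $c_i$ and $\zeta_i$ converge uniformly to constants, with $D\ge1/2$.

The jumps of $\mu_i$ and $c_i$ have equal modulus. So all jumps of $\mu_i$ are $o(1)$, and along a subsequence the $\mu_i$ also converge uniformly to constants.

For the limiting values, let $U=\max_j|\mu_j|$. If $U>0$, choose $i$ attaining the maximum. If $U=0$, choose $i$ with $\bar c_i\ne c_i$, which is possible by strong connectivity and $D\geq1/2$. Put $\varrho=|\bar c_i-c_i|$.

*Case 1: $\varrho\le3U$.* Here $U>0$, and

$$
|y_i|\le 5U/24+o(1)<|\mu_i|/4.
$$

Condition (B) forces an event within time $b+5\pi$. That event changes $\mu_i$ by more than $U/2$, a contradiction.

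*Case 2: $\varrho>3U$.* The function $\operatorname{Im}z_i=\operatorname{Im}p_i$ is continuous, and $z_i$ is uniformly close to a rotation of radius $\varrho$. So every open interval of length $3\pi$ contains times at which $z_i$ is real, with either sign.

Whenever $z_i$ is real, the bound $|p_i-z_i|\le2\varrho/3+o(1)$ gives

$$
y_iz_i>0,\qquad |y_i|\ge\varrho/72-o(1),\qquad
|\mu_i|+4|y_i|\le\tfrac{11}{18}\varrho+o(1)<\tfrac23|z_i|.
$$

An event of type (A) would change $\mu_i$ by at least $|y_i|$, so none occurs. Events of type (B) are at least $b+3\pi$ apart. The piece therefore contains an open interval of length $b+3\pi$ without events of agent $i$. In its last $3\pi$ time units, $z_i$ takes a real value with $\mu_iz_i\le0$. Condition (A) holds at that time, a contradiction. ∎

## VI. Conclusion

For the sample-and-hold controller of [1], asynchronous periodic sampling cannot be network-independent once the reference model has an oscillatory mode. Event triggering can be, for every nonsingular model under Assumption 1, with no synchronous clock, time-dependent threshold or adaptive gain.

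For rationally independent frequencies, the gains that allow this are exactly the admissible ones. The characterization for resonant frequencies and the positive results for singular $A$ remain open. The constructions assume an exact model and exact local timing, and their convergence can be slow on large graphs.
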